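# Canonical Context-Free Grammars That Cannot Be Strongly Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark (2015) assigns a canonical context-free grammar to every language in a class $\mathfrak L_{\rm MJ}$, using the MSI-JSI-primes of the syntactic concept lattice as nonterminals, and proposes these grammars as targets for strong learning. We ask how hard it is to find the canonical grammar when the language is already known. We show that this problem has Turing degree exactly $\mathbf 0'''$, even for linear languages over a fixed alphabet. Consequently the class, though weakly learnable, is not strongly learnable, even with membership and equivalence queries. We also locate a sharp boundary. Strong learning with membership queries is possible when every nonterminal is the closure of a letter, and impossible once strings of length two are allowed.

## 1 Introduction

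This paper concerns the gap between learning the sentences of a language and learning their structure. A weak learner may converge to any grammar for the target language, while a strong learner has to find the target grammar itself, up to renaming. Clark (2014) proposed to bridge the gap by defining a canonical grammar in terms of the language alone. One then learns the language weakly and converts the result to canonical form.

This plan works for subclasses of the substitutable languages (Clark, 2014) and of their local and typed variants (Coste and Nicolas, 2019; Kuriyama, 2026). Clark (2015) extended the canonical forms to the syntactic concept lattice and put forward one of them, $\mathcal G_{\rm MJ}$, as suited to strong learning. He noted that its languages are weakly learnable by distributional methods (Yoshinaka, 2012). He left the conversion as a technical problem, which would involve showing that only finitely many errors are made in choosing the nonterminals.

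We ask what the conversion costs. *Given a grammar for the language, how much computational power is needed to find its canonical structure?* Undecidability alone would say little. For example, congruence of two strings in a context-free language is undecidable (Kanazawa and Kappé, 2018), but a learner can assume that two strings are congruent until it sees otherwise. In the limit, a learner can compute exactly what an oracle for the halting problem can.

We show that the conversion lies exactly two Turing jumps higher. Two obstacles contribute, and each is enough to prevent strong learning. The first is primality: it is $\Pi^0_2$-complete to decide whether the middle two letters of one fixed four-letter sentence form a constituent. The second is the search for categories defined by long strings, and it survives stricter definitions of primality.

Both obstacles vanish if every category is defined by a single letter. This is the analogue of the anchoring assumption in the strong learners for probabilistic grammars of Clark and Fijalkow (2020) and Clark (2021). For $\mathcal G_{\rm MJ}$, we show that it cannot be relaxed even to two letters.

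In abstract inductive inference it has long been known that asking for a particular program can destroy learnability (Freivalds, 1975). We know of no earlier result of this kind for a distributionally defined canonical grammar. We borrow two classical tools, languages of sentential forms (Maurer et al., 1980) and languages of invalid computations (Hartmanis, 1967; Baker and Book, 1974). The main work is to encode computations while keeping control of every MSI-JSI-prime, so that the language belongs to $\mathfrak L_{\rm MJ}$ whatever the encoded machine does.

Sections 2 and 3 give the definitions, and Section 4 the upper bounds. In Section 5 we construct three languages, and in Section 6 we find their MSI-JSI-primes. Section 7 proves the main theorems. We close with an example and a discussion.

## 2 Preliminaries

### 2.1 Contexts and Closed Sets

Fix a language $L\subseteq\Sigma^*$, whose elements we call *sentences*. We write $\lambda$ for the empty string. A context $\kappa=l\Box r$ *accepts* $w$ if $\kappa\odot w=lwr$ is a sentence. Its *extent* $\kappa^\triangleleft$ is the set of strings it accepts. The closure $Y^{\triangleright\triangleleft}$ of a set $Y$ is the intersection of all extents that contain $Y$, and we write $w^{\triangleright\triangleleft}$ for $\{w\}^{\triangleright\triangleleft}$. The closed sets form the syntactic concept lattice (Clark, 2013).

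We use two standard facts. First, $Y^{\triangleright\triangleleft}\cdot Y'^{\triangleright\triangleleft}\subseteq(YY')^{\triangleright\triangleleft}$. Second, if $Y$ is closed then so are the quotients $u^{-1}Y$ and $Yu^{-1}$.

A closed set $X$ is *composite* if $X=YY'$ for closed sets $Y,Y'$ both different from $X$. Otherwise it is *prime*. The closure of a letter is prime (Clark, 2015, Lemma 1).

**Lemma 1.** *If all strings of a nonempty prime $X$ begin with the letter $x$, or all end with it, then $X=x^{\triangleright\triangleleft}$.*

*Proof.* In the first case $X=x^{\triangleright\triangleleft}\cdot x^{-1}X$. The second factor is closed, and it differs from $X$ because its shortest string is shorter. The other case is symmetric. □

### 2.2 The Canonical Grammar

The following definitions are from Clark (2015). A closed set is MSI if it is the extent of one context, and JSI if it is the closure of one string. Let $V$ be the set of primes other than $\lambda^{\triangleright\triangleleft}$ that are both MSI and JSI.

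For $\alpha\in V^+$, let $\bar\alpha$ be the concatenation of its factors, and write $\alpha\precsim\beta$ if $\bar\alpha\subseteq\bar\beta$. Put

$$\Gamma(X)=\{\alpha\in V^+\mid\bar\alpha\subsetneq X\},\qquad \Delta(L)=\{\alpha\in V^+\mid\bar\alpha\subseteq L\}.$$

For $\Gamma\subseteq V^+$, the set $\max\Gamma$ consists of the elements with nothing strictly above them in $\Gamma$. We call $\Gamma$ *finitely Noetherian* if $\max\Gamma$ is finite and every element of $\Gamma$ lies below one of its members.

**Definition 1.** *A language $L$ is in $\mathfrak L_{\rm MJ}$ if*

1. *$L\neq\emptyset$ and $\lambda\notin L$;*
2. *$V$ is finite;*
3. *whenever $\kappa$ accepts a letter $a$, some $X\in V$ satisfies $a\in X\subseteq\kappa^\triangleleft$;*
4. *$\Delta(L)$ and all the sets $\Gamma(X)$ with $X\in V$ are finitely Noetherian.*

*The grammar $\mathcal G_{\rm MJ}(L)$ has nonterminals $V\cup\{S\}$. Its productions are $S\to\alpha$ for $\alpha\in\max\Delta(L)$, $X\to\alpha$ for $\alpha\in\max\Gamma(X)$, and $X\to a$ whenever $a\in\Sigma\cup\{\lambda\}$ and $X$ is a minimal member of $V$ containing $a$.*

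This grammar generates $L$ (Clark, 2015, Theorem 1). We write $\mathfrak L^j_{\rm MJ}$ for the subclass in which every member of $V$ is the closure of a string of length at most $j$.

### 2.3 Computability

We use the arithmetical hierarchy, Turing reducibility $\le_T$ and the jump $O'$ of an oracle $O$, as in Soare (1987). By the limit lemma, a set is the pointwise limit of an $O$-computable sequence iff it is computable from $O'$. A $\Sigma^0_n$-complete or $\Pi^0_n$-complete set has degree $\mathbf 0^{(n)}$. The set of indices of infinite recursively enumerable (r.e.) sets is $\Pi^0_2$-complete.

## 3 Strong Learning in the Limit

A learner reads an enumeration of $L$, may ask membership queries, and outputs a context-free grammar (CFG) after each example. It *strongly learns* a subclass of $\mathfrak L_{\rm MJ}$ if, for every $L$ in the subclass and every enumeration, all but finitely many outputs are isomorphic to $\mathcal G_{\rm MJ}(L)$. Learners are algorithms, and an *$O$-learner* may also consult the oracle $O$.

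**Lemma 2.** *Suppose an $O$-learner strongly learns the languages $L^0,L^1,\dots$ of a computable sequence of CFGs. For any decidable, isomorphism-invariant property of grammars, the set of $k$ such that $\mathcal G_{\rm MJ}(L^k)$ has the property is computable from $O'$.*

*Proof.* Given $k$ we can enumerate $L^k$ and answer membership queries about it. So $O$ can compute the learner's $t$-th output and test it for the property. The answers converge to the truth, and the limit lemma applies. □

The proof also works if the learner is handed the $k$-th grammar at the outset. Our lower bounds therefore hold even for learners that start with a weakly correct grammar.

## 4 Upper Bounds

The definition of a prime quantifies over arbitrary closed sets. Compactness removes that quantifier.

**Lemma 3.** *Given a CFG for $L$ and a context $\kappa$, the statement that $X=\kappa^\triangleleft$ is prime is $\Pi^0_2$.*

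*Proof.* If $X=YY'$ then also $X=Y^{\triangleright\triangleleft}Y'^{\triangleright\triangleleft}$. So $X$ is composite iff it is a product of two sets, neither of which has closure $X$.

The inequality $Y^{\triangleright\triangleleft}\neq X$ holds iff $Y$ contains some $u\notin X$, or $Y$ lies in the extent of a context $\kappa'$ that rejects some $x\in X$. Call $u$, or the pair $(\kappa',x)$, a witness.

Fix witnesses for $Y$ and $Y'$, and take propositional variables for the statements $u\in Y$ and $v\in Y'$. Each witness fixes the values of a decidable set of variables. The equation $YY'=X$ contributes one formula for each string, since a string has finitely many splittings. By compactness, satisfiability of this computable list of formulas is $\Pi^0_1$. Quantifying over the witnesses shows that compositeness is $\Sigma^0_2$. □

**Lemma 4.** *With the oracle $\emptyset'''$, we can compute $\mathcal G_{\rm MJ}(L)$ from any CFG for a language $L\in\mathfrak L_{\rm MJ}$.*

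*Proof.* The equation $\kappa^\triangleleft=w^{\triangleright\triangleleft}$ says that $\kappa$ accepts $w$, and that every context accepting $w$ accepts every string accepted by $\kappa$. This is $\Pi^0_1$, and $w^{\triangleright\triangleleft}\ne\lambda^{\triangleright\triangleleft}$ is $\Sigma^0_1$. By Lemma 3, the pairs $(\kappa,w)$ that define members of $V$ form a $\Pi^0_2$ set. Two such pairs define the same member iff each context accepts the other string.

We repeatedly ask the $\Sigma^0_3$ question whether some member of $V$ is still missing from our list, and search for one if so. This stops because $V$ is finite.

Inclusions among products of members of $V$, and between them and $L$, are $\Pi^0_1$. Hence $\max\Gamma(X)$ and $\max\Delta(L)$ are finite $\Pi^0_2$ sets, and we list them in the same way. The lexical productions need only membership and inclusion tests. □

**Lemma 5.** *The class $\mathfrak L^1_{\rm MJ}$ is strongly learnable.*

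*Proof.* A *description* consists of a set $\Lambda\subseteq\Sigma$, a context $\kappa_a$ and a finite set $\Phi_a\subseteq\Lambda^+$ for each $a\in\Lambda$, and a finite set $\Phi_S\subseteq\Lambda^+$. We read a string over $\Lambda$ also as the sequence of the closures of its letters. The description is *correct* if

1. $\kappa_a^\triangleleft=a^{\triangleright\triangleleft}$ for each $a\in\Lambda$, and these sets differ from one another and from $\lambda^{\triangleright\triangleleft}$;
2. whenever $\kappa$ accepts a letter $b$, there is an $a\in\Lambda$ such that $\kappa$ accepts $a$ and $\kappa_a$ accepts $b$;
3. $\Phi_a=\max\Gamma(a^{\triangleright\triangleleft})$ for each $a\in\Lambda$, and $\Phi_S=\max\Delta(L)$.

Every $L\in\mathfrak L^1_{\rm MJ}$ has a correct description. Conversely, conditions 1 and 2 imply $V=\{a^{\triangleright\triangleleft}\mid a\in\Lambda\}$. Indeed, these sets lie in $V$ by condition 1. Any member of $V$ has the form $b^{\triangleright\triangleleft}=\kappa^\triangleleft$, and condition 2 gives an $a\in\Lambda$ with $b^{\triangleright\triangleleft}\subseteq a^{\triangleright\triangleleft}\subseteq\kappa^\triangleleft$.

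Assume conditions 1 and 2. Then $\alpha\precsim\beta$ iff the string $\alpha$ belongs to $\bar\beta$. For if a piece of $\alpha$ lies in a closed set, then so does the product of the closures of its letters. Likewise $\bar\alpha\subseteq L$ iff $\alpha\in L$. So membership queries decide $\precsim$ and each of the sets $\Gamma=\Gamma(a^{\triangleright\triangleleft})$ and $\Gamma=\Delta(L)$. These sets are finitely Noetherian. Thus $\Phi=\max\Gamma$ iff $\Phi\subseteq\Gamma$, no member of $\Phi$ is strictly below another, and every member of $\Gamma\setminus\Phi$ is strictly below a member of $\Phi$.

Correctness is therefore a finite Boolean combination of universal statements whose instances can be checked by membership queries. At step $t$, check the first $t$ instances of each statement for the first $t$ descriptions, and select the first description that appears correct, if there is one. The selection converges to the first correct description. This supplies the nonlexical productions, and membership queries supply the lexical ones. □

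## 5 Three Languages

Let $\Theta$ be a nonempty alphabet and $e\notin\Theta$. Let $G_K$ be a linear grammar for a language $K\subseteq e^+\Theta^*$, with nonterminals $N_K$ and start symbol $A$. We assume that every nonterminal derives a terminal string, and that no right-hand side is empty or a single nonterminal. The *slices* of $K$ are

$$K_m=\{v\in\Theta^*\mid e^mv\in K\}\qquad(m\ge1).$$

### 5.1 Letters and Rules

Using new symbols, put

$$T=\Theta\cup\{b,c,e,q,y,z\},\qquad N=N_K\cup\{B,F,H,I,U\},$$

and take four more symbols $s,p,E,J$. Let $\mathcal B$ be the finite set consisting of

- the symbols in $T\cup N\cup\{E,J\}$;
- the strings $tU$ for $t\in\Theta\cup\{e,c,z\}$;
- the strings $Ut$ for $t\in\Theta\cup\{e,b,q\}$;
- the string $BE$.

For each $\beta\in\mathcal B$ take two brackets $\langle_\beta$ and $\rangle_\beta$, and abbreviate $\langle_\beta\langle_\beta\,x\,\rangle_\beta\rangle_\beta$ to $[x]_\beta$. The alphabet $\Sigma$ consists of *all* these symbols, capitals included. It depends only on $\Theta$ and $N_K$.

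The *basic rules* are the productions of $G_K$ together with the following, where $a\in\Theta$, $t\in T$, $x\in(T\cup N)\setminus\{U\}$ and $\beta\in\mathcal B$:

$$\begin{aligned}
&s\to[\beta]_\beta\mid pJ, && U\to tU\mid Ut\mid x,\\
&J\to Je\mid yq, && H\to eHe\mid ecqe,\\
&B\to A\mid F, && E\to c\mid y,\\
&F\to eFe\mid eIe, && I\to aI\mid b.
\end{aligned}$$

The *padding rules* are $p\to pa$ and $J\to aJ$ for $a\in\Theta$, and $q\to zq$. The *counting rule* is $s\to pbH$.

Write $D(w)$ for the set of all strings derivable from $w$ in zero or more steps. No rule shortens a string, and no letter derives itself in one or more steps.

**Definition 2.** *Each of $L_1,L_2,L_3$ is the language $D(s)$. For $L_1$ we use the basic and padding rules, for $L_2$ the basic and counting rules, and for $L_3$ all the rules.*

Until the end of Section 6, $L$ is any one of the three. Put $P=\Theta^*$ and $Z=z^*$ if padding is present, and $P=Z=\{\lambda\}$ otherwise. Let $W$ be the set of nonempty strings over $T\cup N$ with at most one occurrence of a letter of $N$. Then

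$$\begin{aligned}
&D(U)=W,\qquad D(p)=pP,\qquad D(q)=Zq,\qquad D(E)=\{E,c,y\},\\
&D(J)=P\,(J\cup yZq)\,e^*,\\
&D(H)=\{e^iHe^i\mid i\ge0\}\cup\textstyle\bigcup_{m\ge1}e^mcZqe^m,\\
&D(B)=\{B\}\cup D(A)\cup\{e^iFe^i\mid i\ge0\}\cup\textstyle\bigcup_{m\ge1}e^m\Theta^*\{I,b\}e^m.
\end{aligned}$$

The sentences are $s$, the *$\beta$-sentences* $[x]_\beta$ with $x\in D(\beta)$, and the *$p$-sentences*, which begin with $p$. No sentence has two occurrences of letters of $N$. Each alternative for $s$ yields a linear language concatenated with regular ones, so $L$ has a linear grammar computable from $G_K$.

### 5.2 Frames and Tests

Let $M=\{0\}$ for $L_1$, and $M=\mathbb N$ otherwise. Put $y_0=y$ and $y_m=be^mc$ for $m\geq1$. The categories that will carry the computation are

$$X_m=P\,\{y,y_m\}\,Z\qquad(m\in M).$$

A *frame* is a context $pu\Box vqe^i$ or $[u\Box vqe^i]_J$, with $u\in P$, $v\in Z$ and $i\ge0$. By the formulas above, a frame of the first kind with $i\in M$ has extent $X_i$, and every other frame has extent $X_0$. So each $X_m$ is MSI. Moreover, a frame that accepts $y_m$ or $y_mz$ accepts all of $X_m$.

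A *test* is a context $[l\Box]_{BE}$, where $l$ is a prefix of a string in $D(B)$. Since $l$ contains none of $E,c,y$, its extent is

$$(l^{-1}D(B))\cdot D(E).\tag{1}$$

Tests connect the sets $X_m$ to $K$, because for $m\ge1$

$$lbe^m\in D(B)\iff l\in e^m\Theta^*,\qquad\text{and}\qquad D(B)\cap(\Theta\cup\{e\})^*=K.\tag{2}$$

A $\beta$-sentence is *generic* if $\beta$ is $U$, $tU$ or $Ut$. The generic sentences will eliminate unwanted primes through Lemma 1. The strings that escape them are the following. Call $w\in W$ *loose* if its first letter is in $N\cup\{b,q,y\}$ and its last letter is in $N\cup\{c,y,z\}$.

**Lemma 6.** *Let $\kappa$ accept a loose string $w$.*

1. *If $\kappa\odot w$ is generic, then $T^+\subseteq\kappa^\triangleleft$, and either $\lambda\in\kappa^\triangleleft$ or $\kappa^\triangleleft=W$.*
2. *If it is not generic and $|w|\ge2$, then $\kappa$ is a frame or a test, or else $w=be^iH$ and $\kappa=pu\Box e^i$ with $u\in P$.*
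3. *If it is not generic and $w=y$, then $\kappa$ is a frame, a test, $[\Box]_y$ or $[\Box]_E$.*

*Proof.* For part 1, write $\kappa=[l\Box r]_\beta$. We have $D(tU)=tW$ and $D(Ut)=Wt$ for the strings $tU,Ut\in\mathcal B$. Since $w$ is loose, the outer letter $t$, if there is one, belongs to $l$ or $r$. Deleting it leaves $l',r'$ with $\kappa^\triangleleft=\{x\mid l'xr'\in W\}$. This set contains $T^+$. It equals $W$ if $l'r'=\lambda$, and contains $\lambda$ otherwise.

For part 2, we go through the other sentences.

- For $\beta\in N_K\cup\{B,F,I\}$, a string of $D(\beta)$ has at most one letter outside $\Theta\cup\{e\}$, so it cannot contain $w$.
- It follows that in a $BE$-sentence $w$ includes the last letter inside the brackets. So $\kappa$ is a test.
- For $\beta\in T\cup\{E,H\}$, any letter that could begin $w$ in a string of $D(\beta)$ is followed only by $e$'s, so $w$ does not occur.
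- In a $J$-sentence or a $p$-sentence, $w$ must begin at the unique $y$ or $b$. It is then $be^iH$, in the stated context, or a string of some $y_mZ$, in a frame.

Part 3 lists the remaining places where $y$ occurs. □

## 6 The Primes of the Three Languages

**Lemma 7.** *For each $x\in\Sigma$ we have $x^{\triangleright\triangleleft}=D(x)\in V$. Distinct letters give distinct sets.*

*Proof.* Since $L$ is closed under the rules, $D(x)\subseteq x^{\triangleright\triangleleft}$. As $\lambda\notin D(x)$, it suffices to find a context with extent $D(x)$. We use $[\Box]_x$ for $x\in T\cup N\cup\{E,J\}$, the context $\Box$ for $s$, and $\Box J$ for $p$. For the brackets we use $\Box\langle_\beta\,\beta\,\rangle_\beta\rangle_\beta$ and $\langle_\beta\langle_\beta\,\beta\,\rangle_\beta\Box$. The sets are distinct because the rules have no cycles. □

Call a member of $V$ *extra* if it is not of the form $D(x)$. The only letter that is an element of $X_m$ is $y$, and $D(y)=\{y\}$. So any $X_m\in V$ is extra, apart from $X_0=\{y\}$ in $L_2$.

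**Lemma 8.** *Every extra member of $V$ is $X_m$ for some $m\in M$.*

*Proof.* Let $X=\kappa^\triangleleft=w^{\triangleright\triangleleft}$ be extra. Then $|w|\ge2$, so $s$ does not occur in $w$. Also $\kappa\neq\Box$, since $X\ne D(s)$. We first show that $w\in W$.

Suppose $w$ contains $\langle_\beta$. Since $\kappa\ne\Box$, the context contains a bracket with index $\beta$. So for every $w'\in X$, the sentence $\kappa\odot w'$ is a $\beta$-sentence. Such a sentence has exactly two opening brackets, which are its first two letters. Hence $w'$ contains $\langle_\beta$ and begins with it. By Lemma 1, $X$ is not extra, a contradiction. Closing brackets are excluded symmetrically.

Suppose $w$ contains $p$. Then $\kappa=\Box r$, where $r$ is a nonempty proper suffix of a $p$-sentence. Only $p$-sentences end with $r$, so every string of $X$ begins with $p$. Lemma 1 again gives a contradiction.

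Suppose $w$ contains $J$. Then $w\in PJe^*\subseteq D(J)$, and every context that accepts $w$ accepts $J$. So $X=D(J)$, which is not extra.

Suppose $w$ contains $E$. Then $\kappa$ is a test, and (1) factors $X$ into closed sets. The first factor has a shorter shortest string than $X$, and the second is not extra. So $X$ is composite, a contradiction.

Thus $w\in W$, and $X\subseteq W$ because $W$ is closed. If $w$ were not loose, it would lie in the extent $tW$ of some $[\Box]_{tU}$ or the extent $Wt$ of some $[\Box]_{Ut}$. That extent would contain $X$, and Lemma 1 would apply. So $w$ is loose, and we use Lemma 6.

The sentence $\kappa\odot w$ is not generic, since $\lambda\notin W$ and $X\neq D(U)$. The context $\kappa$ is not a test, since by (1) it would accept a string ending in $E$, which is outside $W$. Nor is it $pu\Box e^i$, which accepts $J\notin W$. So $\kappa$ is a frame. □

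**Lemma 9.** *In $L_2$, for $m\ge1$, we have $X_m\in V$ iff $K_m=\Theta^*$.*

*Proof.* Here $X_m=\{y,be^mc\}$. In any factorisation, one factor contains $y$, and the other must then be $\{\lambda\}$. So $X_m$ is an MSI prime. Since $y^{\triangleright\triangleleft}=\{y\}$, it is JSI iff every context that accepts $y_m$ accepts $y$.

By Lemma 6, only a test can fail to do so. By (1) and (2), the tests that accept $y_m$ are the contexts $[e^mv\Box]_{BE}$ with $v\in\Theta^*$. Such a test accepts $y$ iff $v\in K_m$. □

A *cone* is a set $v\Theta^*$ with $v\in\Theta^*$.

**Lemma 10.** *In $L_1$ and $L_3$, we have $X_0\in V$ iff no slice of $K$ contains a cone. In $L_3$, for $m\geq1$, we have $X_m\in V$ iff $K_m$ contains no cone.*

*Proof.* No test accepts a string containing $z$. So by Lemma 6, every context that accepts $y_mz$ accepts all of $X_m$. Thus $X_m=(y_mz)^{\triangleright\triangleleft}$ is both MSI and JSI, and only primality is in question.

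Put $Y_m=\Theta^*\{y,y_m\}$. We claim that $X_m$ is prime iff $Y_m^{\triangleright\triangleleft}=X_m$. One direction follows from $X_m=Y_m^{\triangleright\triangleleft}\cdot z^*$, since $z^*=y^{-1}X_m$ is closed. For the other, let $X_m=YY'$ with $Y,Y'$ closed, and consider how $y$ splits.

- If $\lambda\in Y$ and $y\in Y'$, then $Y'\subseteq X_m$ and $Y\subseteq\Theta^*$. Hence $y_mz\in Y'$, and $Y'=X_m$.
- If $y\in Y$ and $\lambda\in Y'$, then $Y\subseteq X_m$ and $Y'\subseteq z^*$. Hence $Y_m\subseteq Y$, and $Y_m^{\triangleright\triangleleft}\subseteq Y\subseteq X_m$.

This proves the claim. So $X_m$ is composite iff some context accepts all of $Y_m$ but not all of $X_m$.

Such a context accepts $y$ and has infinite extent, unlike $[\Box]_y$ and $[\Box]_E$. It is not a frame, and it does not accept all of $T^+$. By Lemma 6 it is a test. Conversely, no test accepts all of $X_m$. By (1), therefore, $X_m$ is composite iff some $l$ satisfies

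$$l\Theta^*\subseteq D(B),\qquad\text{and also }\ l\Theta^*be^m\subseteq D(B)\ \text{ if }m\ge1.$$

For $m\ge1$, by (2), this says that $l=e^mv$ with $v\Theta^*\subseteq K_m$.

For $m=0$, a cone $v\Theta^*\subseteq K_j$ supplies $l=e^jv$. Conversely, suppose $l\Theta^*\subseteq D(B)$. By extending $l$ we may assume that it ends in a letter of $\Theta$, which forces $l\Theta^*\subseteq D(A)$. If $l$ contains a nonterminal of $G_K$, replace it by a terminal string that it derives. Now $l\Theta^*\subseteq K$, so some slice contains a cone. □

**Lemma 11.** *If $V$ is finite, then $L\in\mathfrak L_{\rm MJ}$.*

*Proof.* Conditions 1 and 2 of Definition 1 are clear, and Lemma 7 gives condition 3.

No member of $V$ is empty or contains $\lambda$, so $|\alpha|$ is at most the length of a shortest string in $\bar\alpha$. Hence only finitely many $\alpha$ have a given product. A set is therefore finitely Noetherian as soon as it has a finite *cofinal* subset, one containing an upper bound for each element. For $\Delta(L)$, the one-element sequence $L=D(s)$ suffices.

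Inside sequences we write $x$ for $D(x)$. Put $w_m=y_m$ in $L_2$, and $w_m=y_mz$ otherwise. Let $\chi(\alpha)\in\bar\alpha$ be the string obtained by choosing $x$ from each factor $D(x)$ and $w_m$ from each extra factor $X_m$.

First let $\alpha\in\Gamma(D(x))$. If $\alpha$ has no extra factor, then $\chi(\alpha)\in D(x)\setminus\{x\}$. So $\alpha\precsim\beta$ for some rule $x\to\beta$, and each such $\beta$ lies in $\Gamma(D(x))$. If $\alpha$ has an extra factor, then $\chi(\alpha)$ contains $yz$ or some $be^mc$. This is possible only for $x\in\{U,J,s\}$.

- *Case $x=U$.* There are finitely many $\alpha$ of length one. For longer $\alpha$, every factor is a subset of $W$, and at most one factor is not a subset of $T^+$. So $\alpha\precsim YU$ or $\alpha\precsim UY$ for some $Y\in V$ with $Y\subseteq T^+$.
- *Case $x=J$.* The form of $\chi(\alpha)$ gives $\alpha=uX_0vqe^i$ with $u\in P$ and $v\in Z$. So $\alpha$ lies below some $aJ$ if $u\neq\lambda$, below $Je$ if $i>0$, and below $X_0q$ otherwise.
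- *Case $x=s$.* If $\chi(\alpha)$ is a $\beta$-sentence, then the first factor of $\alpha$ is $\{\langle_\beta\}$, so $\alpha\precsim[\beta]_\beta$. Otherwise $\alpha=puX_mvqe^i$ with $u\in P$ and $v\in Z$. If $m=0$, then $\alpha\precsim pJ$. If $m\ge1$, then $i=m$ and $\alpha\precsim pX_mqe^m$.

In each case the upper bounds are finite in number and belong to $\Gamma(D(x))$.

Now let $\alpha\in\Gamma(X_m)$ with $X_m$ extra, and suppose $|\alpha|\ge2$. The letters that occur in strings of $X_m$ have no rules, so each factor of $\alpha$ is extra or a singleton. If the first factor is $\{a\}$ with $a\in\Theta$, then $\alpha\precsim aX_m$. If the last is $\{z\}$, then $\alpha\precsim X_mz$. These cases arise only with padding, and the bounds then belong to $\Gamma(X_m)$.

Otherwise choose $y$ from every extra factor. This gives a string of $X_m$ of length $|\alpha|$ that neither begins in $\Theta$ nor ends in $z$. It must be $y_m$, so $m\geq 1$ and $|\alpha|=m+2$. Only finitely many sequences have length $1$ or $m+2$, so again there is a finite cofinal subset. □

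In particular $L_1$ always belongs to $\mathfrak L^2_{\rm MJ}$, since its only possible extra nonterminal is $X_0=(yz)^{\triangleright\triangleleft}$.

**Lemma 12.** *In $\mathcal G_{\rm MJ}(L_1)$, the sentence $pyzq$ has a parse with $yz$ as a constituent iff $X_0\in V$.*

*Proof.* Suppose a node labelled $Y$ has yield $yz$. In every production the product of the right-hand side is contained in the left-hand side, reading $S$ as $L$. So $yz\in Y$ and $pYq\subseteq L$. Hence

$$X_0=(yz)^{\triangleright\triangleleft}\subseteq Y\subseteq(p\Box q)^\triangleleft=X_0 .$$

Conversely, let $X_0\in V$, and consider the cofinal sets in the proof of Lemma 11.

- For $\Gamma(L)$, only $pJ$ yields $p$-sentences, so it is maximal.
- For $\Gamma(D(J))$, the set consists of $aJ$ ($a\in\Theta$), $Je$, $yq$ and $X_0q$. Only the last two yield the string $yq$, and $yq\precsim X_0q$. So $X_0q$ is maximal.
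- For $\Gamma(X_0)$, the set consists of $aX_0$ ($a\in\Theta$), $X_0z$ and $y$. Only $X_0z$ yields $yz$ and only $y$ yields $y$, so both are maximal.

The grammar therefore has the productions

$$S\to L,\quad L\to D(p)D(J),\quad D(J)\to X_0D(q),\quad X_0\to X_0D(z),\quad X_0\to D(y).$$

With the lexical productions $D(x)\to x$, they give the required parse. □

## 7 Lower Bounds

We now choose $K$. Since the nonterminals of $G_K$ become letters of $\Sigma$, we must keep them fixed as $K$ varies.

**Lemma 13.** *Let $R_{k,m}\subseteq\mathbb N$, for $k\ge0$ and $m\ge1$, be uniformly r.e. sets. There is a computable sequence of grammars as in Section 5, all with the same $\Theta$ and $N_K$, whose languages $K^k$ satisfy:*

1. *$K^k_m=\Theta^*$ iff $R_{k,m}$ is empty;*
2. *$K^k_m$ contains a cone iff $R_{k,m}$ is finite.*

*Proof.* Take a deterministic one-tape Turing machine, with initial state $\sigma$, that accepts $2^k0^m1^n$ iff $n\in R_{k,m}$. Write a computation as its sequence of configurations with separators, over an alphabet $\Theta_0$, beginning with $\sigma2^k0^m1^n$. Put $\Theta=\Theta_0\cup\{\diamond\}$ for a new symbol $\diamond$.

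Let $\mathrm{Val}^k$ consist of the strings $e^mv\diamond h$, where $m\ge1$, $v\in\Theta^*$, and $h$ is an accepting computation on $2^k0^m1^{|v|}$. Put $K^k=e^+\Theta^*\setminus\mathrm{Val}^k$.

The complement of $K^k_m$ is a union of sets $\Theta^n\diamond h$, one for each $n\in R_{k,m}$. This gives part 1. If $R_{k,m}$ is finite, the complement is finite, so $K^k_m$ contains a cone. If $R_{k,m}$ is infinite, every string has an extension in the complement. This gives part 2.

It remains to find the grammars. Put $K'=\bigcap_kK^k$. A string of $e^+\Theta^*$ lies in $K'$ iff it has no $\diamond$, or, when written as $e^mv\diamond h$ at its last $\diamond$, it has one of these defects:

- $h$ does not have the regular format of a sequence of configurations from an initial one to an accepting one;
- the number of $0$'s in the first configuration differs from $m$;
- the number of $1$'s in the first configuration differs from $|v|$;
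- some configuration does not follow from the previous one.

A nondeterministic pushdown automaton can detect each defect with one turn of its stack. For the last, it guesses a position in one configuration and counts to the same position in the next. One-turn automata accept exactly the linear languages (Ginsburg and Spanier, 1966). So $K'$ has a grammar of the required form, and we may assume that $A$ occurs on no right-hand side.

Finally,

$$K^k=K'\cup e^+\Theta^*\diamond\Omega_k\Theta_0^*,\qquad\text{where }\ \Omega_k=\{\sigma2^j0\mid j<k\}\cup\{\sigma2^{k+1}\}.$$

We add two nonterminals, with productions $A\to eA_1\mid eA_2$, $A_1\to eA_1\mid eA_2$ and $A_2\to aA_2\mid A_2a'\mid\diamond\,\omega$, for $a\in\Theta$, $a'\in\Theta_0$ and $\omega\in\Omega_k$. □

Write $L_i^k$ for the language $L_i$ built from $K^k$. For a given family $R$ these languages share one alphabet. Adding unused letters changes neither $V$ nor the canonical grammar, so the following results hold over every sufficiently large alphabet.

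**Theorem 1.** *There is a computable sequence of linear grammars, all with languages in $\mathfrak L^2_{\rm MJ}$, for which it is $\Pi^0_2$-complete to decide whether the canonical grammar gives $pyzq$ a parse with $yz$ as a constituent. Hence, over a sufficiently large alphabet and for $j\geq1$, the class $\mathfrak L^j_{\rm MJ}$ is strongly learnable iff $j=1$.*

*Proof.* Let $R_{k,m}$ be the $k$-th r.e. set for every $m$, and take the languages $L_1^k$. By Lemmas 10, 12 and 13, the parse exists iff that set is infinite.

Whether a given CFG has such a parse is decidable. By Lemma 2, a strong learner for $\mathfrak L^2_{\rm MJ}$ would make a $\Pi^0_2$-complete set computable from $\emptyset'$, which is impossible. The case $j=1$ is Lemma 5. □

The same simulation shows that no learner can even converge on the right bracketings of this one sentence.

For $L_2$ and $L_3$ we need to keep $V$ finite. We use the familiar device of making witnesses unique.

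**Lemma 14.** *Let $i\ge1$ and let $C$ be a $\Sigma^0_{i+1}$ set. There is a $\Pi^0_i$ predicate $Q(k,m)$ that holds for exactly one $m\ge1$ if $k\in C$, and for none otherwise.*

*Proof.* Write $k\in C$ as $\exists j\,\forall t\,Q_0(k,j,t)$, where $Q_0$ is $\Sigma^0_{i-1}$. Code finite sequences bijectively by positive integers. If $m$ codes $(t_0,\dots,t_{j-1})$, let $Q(k,m)$ say that $\forall t\,Q_0(k,j,t)$, and that for each $j'<j$ the number $t_{j'}$ is the least $t$ for which $Q_0(k,j',t)$ fails. □

**Theorem 2.** *There is a computable sequence of linear grammars over a fixed alphabet, all with languages in $\mathfrak L_{\rm MJ}$, such that $V$ consists of the closures of the letters and at most one further set, which has two strings. Deciding whether the further set is present is $\Sigma^0_2$-complete. These languages are not strongly learnable.*

*Proof.* Apply Lemma 14 to a $\Sigma^0_2$-complete set $C$. Let $R_{k,m}$ be empty if $Q(k,m)$ holds and $\mathbb N$ otherwise. These sets are uniformly r.e., since $Q$ is $\Pi^0_1$.

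By Lemmas 8, 9 and 13, the language $L_2^k$ has one extra nonterminal $\{y,y_m\}$ if $k\in C$, and none otherwise. It is in $\mathfrak L_{\rm MJ}$ by Lemma 11. By Lemma 7, counting the nonterminals of the canonical grammar distinguishes the two cases. Lemma 2 now rules out a strong learner. □

The set $\{y,y_m\}$ has no factorisation into languages except the trivial ones with $\{\lambda\}$. So Theorem 2 is unaffected if primality is replaced by any stricter condition that still admits such sets and the closures of letters.

Combining the two mechanisms matches the upper bound.

**Theorem 3.** *Fix a sufficiently large alphabet, and let $O$ be any oracle.*

1. *Some $O$-computable procedure converts every CFG for a language $L\in\mathfrak L_{\rm MJ}$ into $\mathcal G_{\rm MJ}(L)$ iff $\emptyset'''\le_TO$.*
2. *Some $O$-learner strongly learns $\mathfrak L_{\rm MJ}$ iff $\emptyset'''\le_TO'$.*

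*Both lower bounds hold already for linear languages.*

*Proof.* Apply Lemma 14 to a $\Sigma^0_3$-complete set $C$. Write $Q(k,m)$ as $\forall t\,Q_1(k,m,t)$ with $Q_1$ r.e., and put

$$R_{k,m}=\{n\mid Q_1(k,m,t)\text{ for all }t\le n\}.$$

This set is infinite iff $Q(k,m)$ holds. Consider $L_3^k$. By Lemmas 10 and 13, for $m\geq1$ we have $X_m\in V$ iff $Q(k,m)$. Also $X_0\notin V$, since $Q(k,m)$ fails for some $m$. By Lemmas 8 and 11, the language $L^k_3$ is in $\mathfrak L_{\rm MJ}$, and it has an extra nonterminal iff $k\in C$.

Counting nonterminals, a procedure as in part 1 gives $C\le_TO$. By Lemma 2, a learner as in part 2 gives $C\le_TO'$.

The converse of part 1 is Lemma 4. For part 2, suppose $\emptyset'''\le_TO'$, so that the conversion is computable from $O'$. At step $t$, the learner uses membership queries to find the first CFG that agrees with $L$ on all strings of length at most $t$, as in Gold (1967). It runs the conversion on this CFG for $t$ steps, using the elements of $O'$ enumerated from $O$ within $t$ steps as the oracle. It outputs the result if there is one, and a default grammar otherwise.

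The chosen CFG eventually stabilises on a grammar for $L$. The true conversion of that grammar asks finitely many questions, and they are all eventually answered correctly. So the outputs converge to $\mathcal G_{\rm MJ}(L)$. □

**Corollary 1.** *Over such an alphabet, no learner strongly learns $\mathfrak L_{\rm MJ}$, even if it may also ask equivalence and inclusion queries about arbitrary CFGs, with counterexamples.*

*Proof.* In the simulation of Lemma 2, the oracle $\emptyset'$ can answer these queries. The set $C$ of Theorem 3 would then be computable from $\emptyset''$. □

The last consequence is in the spirit of results on the degrees of size trade-offs between automata (Beigel and Gasarch, 2016).

**Corollary 2.** *Over such an alphabet, no $\emptyset''$-computable function of the size of a linear grammar for $L\in\mathfrak L_{\rm MJ}$ bounds the lengths of the productions of $\mathcal G_{\rm MJ}(L)$.*

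*Proof.* Suppose $Q(k,m)$ holds in the proof of Theorem 3, so that $X_m$ is the only extra nonterminal of $L_3^k$. The letters of $y_m$ form a sequence in $\Gamma(X_m)$, so some $\alpha\in\max\Gamma(X_m)$ has $y_m\in\bar\alpha$. No proper substring of $y_m$ lies in $X_m$, so all factors of $\alpha$ are singletons and $|\alpha|=m+2$. A bound on production length would thus bound $m$. We could then decide $C$ from $\emptyset''$ by finitely many $\Pi^0_2$ questions. □

## 8 Example

A small instance shows the mechanism of Theorem 1. Let $\Theta=\{a,d\}$ and $K=e\cup e\Theta^*a$. No string in a slice ends in $d$, so no slice contains a cone.

In $L_1$, the category $X_0=\Theta^*yz^*$ splits as a set of strings into $\Theta^*y$ and $z^*$. But every context that accepts all of $\Theta^*y$ also accepts $yz$. The closure of the first factor is therefore $X_0$ itself, and $X_0$ is prime. The sentence $pyzq$ receives both of the bracketings

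$$(p\ ((y\ z)\ q))\qquad\text{and}\qquad(p\ (y\ (z\ q))).$$

Now add $ed\Theta^*$ to $K$. The test $[ed\Box]_{BE}$ accepts all of $\Theta^*y$ and rejects $yz$. So $X_0$ becomes composite, and the first bracketing disappears. Yet the two languages have exactly the same $p$-sentences. The structure of $pyzq$ depends on whether, somewhere else in the language, *some* context accepts *every* string of $\Theta^*y$. That alternation of quantifiers is what a learner cannot settle in the limit.

## 9 Discussion and Conclusion

Weak learnability and a canonical form do not together give strong learnability. The grammar $\mathcal G_{\rm MJ}(L)$ is determined by the strings of $L$, but it cannot in general be found from them. Theorem 2 answers Clark's question about errors in the negative. There each candidate $X_m$ can be settled in the limit, yet every algorithm that guesses the finite set $V$ is wrong infinitely often on some target.

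These results concern this particular canonical form. With membership queries, the first grammar for $L$ in a fixed enumeration can always be identified, though its trees have no distributional meaning. Our theorems identify two features of a distributional definition that can put it out of reach. One is the requirement that the factors of a composite category be closed. The other is the admission of every qualifying category, however long its defining string.

We have not tried to minimise the alphabet, and we do not know whether two letters suffice. The learner of Lemma 5 works by enumeration, and we make no claim about its efficiency. Finally, our lower bounds rely on nondeterminism through the languages of invalid computations. We leave open whether the deterministic context-free languages in $\mathfrak L_{\rm MJ}$ are strongly learnable.
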